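# Aggregating Ranked Gene Lists without Peer Reinforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical methods for combining ranked gene lists, such as Borda and the median rank, score each gene from its own ranks alone. Huang's PR-Ranker instead learns its score from the other genes, and its error decays at the Bayes exponent, the Chernoff information of one list. We ask how well any rule of the first kind can do.

We consider $J$ conditionally independent, identically distributed lists with a monotone likelihood ratio, and let the number of genes tend to infinity before $J$. The number of genes to select is given, but the score may not depend on the model or on the proportion of differentially expressed genes. We prove that the best error exponent that can be guaranteed over all models with Chernoff information at least $C$ is exactly

$$\log\frac{1+e^{C/2}}{2}.$$

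This lies between $C/4$ and $C/2$, so in the worst case scoring genes in isolation requires between two and four times as many lists. The value is attained by an explicit classifier that uses $C$. A second classifier, with no tuning parameter, attains at least $1/20$ of the Bayes exponent in every monotone model. Neither the median rank nor any additive rule with a continuous score attains a constant fraction. If monotonicity is weakened to stochastic domination, the best guaranteed exponent is zero.

# Chapter 1. Introduction

When several laboratories have ranked the same genes by their evidence of differential expression, the lists can be combined to decide which genes are differentially expressed (DE). Ranks are convenient for this purpose because they are comparable across platforms.

There are two ways to proceed. One can fix a formula in advance and apply it to the ranks of each gene separately. We call this an *isolated* rule. Alternatively, one can use all the genes to learn what a given rank means, and then score each gene accordingly.

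In this paper we determine how much the first approach must lose. We find its minimax error exponent in closed form and construct a classifier that attains it.

## 1.1 Background

Huang [9] introduced the Peer Reinforced Ranker (PR-Ranker), which takes the second approach, and proved that it attains the Bayes error exponent. Theorem 3.6.8 of [9] shows that an additive score is strictly worse unless it is an affine function of the true log odds.

That result does not tell us whether learning is needed. It does not measure the loss, and it covers only additive scores. The median rank, which appears in the simulations of [9], is already outside its scope. Moreover, a nonlinear function of $J$ ranks can estimate something about the model from those ranks. It is conceivable that a well-chosen formula would match PR-Ranker as $J$ grows.

## 1.2 Challenges

An isolated rule is an ordering of the possible rank vectors. It does not fix a threshold, because the threshold is set by selecting the top genes. Thus the same rank vector may be called DE in one data set and non-DE in another.

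To construct a good rule we therefore need a single ordering that contains a good test for every model. To prove that no rule is better we need to find models that demand incompatible orderings.

# Chapter 2. Review of Existing Methods

## 2.1 Isolated Approaches

Borda's method adds the ranks, and its truncated version [11] caps them first. Both belong to the generalized rank based (GRB) class of [9], in which the score is a sum of a continuous function of the normalized ranks. The median rank, which [9] identifies with the Spearman footrule method, is also an isolated rule. So are the rank product [3] and robust rank aggregation [10].

These methods resemble rules for combining p-values. In that setting the assumption of a non-increasing alternative density goes back to Birnbaum [2].

## 2.2 Approaches that Learn from the Other Genes

For categorical labels, Gao, Lu and Zhou [7] proved that the optimal exponent in the Dawid–Skene model is the average Chernoff information. They showed that plug-in rules attain it, and that majority voting does not when the workers differ in quality. PR-Ranker is a counterpart for ranked data. These results compare a learned rule with particular fixed rules, rather than with the best possible one.

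## 2.3 Universal Testing

Feder and Merhav [6] asked what fraction of the optimal exponent a single test can attain over a family of hypotheses. Bell and Kochman [1] measured the cost of universality and the value of training data by the worst case over problems of bounded difficulty. We borrow both points of view.

### Discussion

In [1] and [6] the decision region is fixed in advance. Here only the ordering is fixed, and the family of models is nonparametric. We are not aware of an earlier minimax exponent for this problem.

Our proofs use the method of types [5], the Hellinger affinity bounds for testing associated with Le Cam, a constrained form of Grenander's monotone likelihood [8], and the integral inequalities of Chebyshev and Steffensen.

# Chapter 3. Theoretical Analysis

## 3.1 General Setup of the Problem

We follow [9]. There are $n$ genes, of which $\lfloor dn\rfloor$ are DE, and there are $J$ lists. Each list ranks the genes by a continuous statistic, with rank 1 for the smallest value. Given the labels, all the statistics are independent, and their distribution depends only on the label.

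Applying the mixture distribution function to the statistics does not change the ranks. We may therefore assume that they take values in $[0,1]$, with density $f$ for DE genes and $g$ for non-DE genes, where

$$df+(1-d)g\equiv 1. \tag{3.1}$$

A *model* is a triple $m=(d,f,g)$ satisfying (3.1), with $0<d<1$ and with $f,g$ continuous and strictly positive. Equivalently, it is a continuous function $p=df$ from $[0,1]$ to $(0,1)$. The value $p(x)$ is the limiting probability that the gene with normalized rank $x$ is DE.

The model is *monotone* if $f$ is non-increasing. By (3.1), this is the same as $g$ being non-decreasing, or $f/g$ being non-increasing. It says that a better rank is never weaker evidence. Assumption 3.5.1 of [9] asks only for the weaker property of stochastic domination, that $\int_0^x(f-g)\ge0$ for all $x$.

An *isolated rule* $s$ is a family of functions $s_{n,J}:\{1,\dots,n\}^J\to\mathbb R$. It applies $s_{n,J}$ to the rank vector of each gene and selects the $\lfloor dn\rfloor$ genes with the highest scores, breaking ties at random. The functions are arbitrary, but they may not depend on the model, and in particular not on $d$.

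Let $\mathcal L_{n,J}(s,m)$ be the expected fraction of misclassified genes. The *exponent* of the rule is

$$\mathcal E(s,m)=\liminf_{J\to\infty}\,-\frac1J\log\,\limsup_{n\to\infty}\mathcal L_{n,J}(s,m).$$

The Chernoff information of two densities is

$$I(u,u')=-\log\min_{0\le t\le1}\int u^t(u')^{1-t},$$

and we write $I(m)=I(f,g)$. By Theorem 3.2.1 and equation (3.25) of [9], $I(m)$ is the Bayes exponent and PR-Ranker, which uses $d$, attains it. We use this only as a benchmark.

## 3.2 Main Result

Let $\mathcal M(C)$ be the set of monotone models with $I(m)\ge C$.

**Theorem 3.2.1.** *For every $C>0$,*

$$V(C):=\sup_{s\ \mathrm{isolated}}\ \inf_{m\in\mathcal M(C)}\mathcal E(s,m)=\log\frac{1+e^{C/2}}2 .$$

*The supremum is attained by the classifier of Section 3.5, which depends on $C$. The value is unchanged if we consider only models with $1/4\le d\le3/4$.*

Since $V(C)=C/4+\log\cosh(C/4)$, the ratio $V(C)/C$ lies strictly between $1/4$ and $1/2$. It tends to $1/4$ as $C\to0$ and to $1/2$ as $C\to\infty$.

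A constant fraction of the Bayes exponent is also available without knowing $C$.

**Theorem 3.2.2.** *There is a single isolated rule $s^*$ such that $\mathcal E(s^*,m)\ge I(m)/20$ for every monotone model $m$. If in addition $I(m)\le3/4$, then*

$$\mathcal E(s^*,m)\ge \frac{I(m)}4-\log\cosh\frac{I(m)}4 .$$

In particular, the worst exponent of $s^*$ over $\mathcal M(C)$ is $(1+o(1))V(C)$ as $C\to0$. Section 3.7 treats the median and additive rules, and Section 3.9 examines the assumptions.

## 3.3 Motivation

No single test works on all of $\mathcal M(C)$. A model with $d$ near 1 has $f$ nearly uniform, and a model with $d$ near 0 has $g$ nearly uniform.

We therefore construct one test for each cutoff $c\in(0,1)$ and ask for less. In every model, each test should be reliable on at least one of the two classes of genes. A connectedness argument will then show that some tests are reliable on both. It follows that a typical DE gene passes every test that a typical non-DE gene passes, and some more. We can thus rank the genes by how many tests they pass, without knowing which tests are the good ones.

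The form of the tests is suggested by the hardest models, in which $f$ and $g$ take two values. There are then constants $\lambda,\mu$ with $\lambda\sqrt f+\mu\sqrt g\equiv1$. Putting $c=\lambda\int\sqrt f$ and $v=\lambda\mu\int\sqrt{fg}$, one finds $\lambda^2=c-v$ and $\mu^2=1-c-v$. We will take these relations as definitions.

## 3.4 Notations

Integrals without limits are over $[0,1]$. We write $F,G$ for the distribution functions of $f,g$. Under $\mathbb P_f$, the vector $U=(U_1,\dots,U_J)$ has independent coordinates with density $f$, and similarly for $\mathbb P_g$.

We break ties by giving each gene an independent uniform variable $W\in(0,1]$. An *upper set* of the score $s_{n,J}$ is a set of pairs $(r,w)$ of the form

$$E=\{s_{n,J}(r)>t\}\cup\{s_{n,J}(r)=t,\ w>w_0\}.$$

The upper sets are totally ordered by inclusion. The two error probabilities of $E$ are

$$\alpha(E)=\mathbb P_f\big((\lceil nU\rceil,W)\notin E\big),\qquad \beta(E)=\mathbb P_g\big((\lceil nU\rceil,W)\in E\big).$$

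**Lemma 3.4.1.** *Fix a model and $J$. For any scores $s_{n,J}$ and any upper sets $E_n$, as $n\to\infty$,*

$$2\min\{d\alpha(E_n),(1-d)\beta(E_n)\}-o(1)\le\mathcal L_{n,J}\le2\max\{d\alpha(E_n),(1-d)\beta(E_n)\}+o(1).$$

We defer the proof to Appendix A.1. When $E_n$ is defined by comparing normalized ranks with finitely many fixed points, replacing $\lceil nU\rceil/n$ by $U$ changes $\alpha$ and $\beta$ by $O(1/n)$. We will do this without further comment.

Divide $[0,1]$ into $K=\lceil\sqrt J\rceil$ equal *bins*. A *histogram* is the set of all $x\in[0,1]^J$ with given bin counts. There are at most $(J+1)^K=e^{o(J)}$ histograms.

Let $f_K,g_K$ be obtained by averaging $f,g$ over each bin. They satisfy (3.1), inherit monotonicity, and converge uniformly to $f,g$. For every histogram $H$,

$$\mathbb P_f(H)=\int_H\prod_j f_K(x_j)\,dx,$$

and likewise for $g$.

## 3.5 Proposed Classifier

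Fix $C>0$ and put

$$A=e^{-C/2},\qquad \kappa=\frac{2A}{1+A},$$

so that $-\log\kappa$ is the value claimed in Theorem 3.2.1.

For $c\in(0,1)$, let $v=v(c)$ be the solution in $(0,\min\{c,1-c\})$ of

$$v=A\sqrt{(c-v)(1-c-v)}.$$

The left side increases in $v$ and the right side decreases, so the solution is unique and continuous in $c$. Put $\lambda=\sqrt{c-v}$ and $\mu=\sqrt{1-c-v}$. Then

$$v=A\lambda\mu,\qquad \lambda^2+v=c,\qquad \mu^2+v=1-c. \tag{3.2}$$

Define two classes of non-negative functions on $[0,1]$:

$$X_c=\Big\{\xi\text{ non-increasing}:\ \int\xi\le c,\ \ \int_c^1\xi\le v\Big\},$$

$$Y_c=\Big\{\zeta\text{ non-decreasing}:\ \int\zeta\le1-c,\ \ \int_0^c\zeta\le v\Big\}.$$

For a gene with normalized ranks $x_j=r_j/n$, let

$$L_c^+(x)=\max_{\xi}\prod_{j=1}^J\frac{\xi(x_j)}\lambda,\qquad L_c^-(x)=\max_{\zeta}\prod_{j=1}^J\frac{\zeta(x_j)}\mu,$$

where the maxima are over the members of $X_c$ and $Y_c$ that are constant on bins. After taking logarithms, each is a concave maximization in $K$ variables under linear constraints.

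The *sliding cutoff classifier* gives the gene the score

$$S(x)=\big|\{c\in(0,1):L_c^+(x)>L_c^-(x)\}\big|,$$

where $|\cdot|$ is Lebesgue measure. Both maxima are upper semicontinuous in $c$, so the set is measurable. The maxima, and hence the score, are constant on each histogram.

## 3.6 Proof of Theorem 3.2.1

### Proof Outline

**Part I.** Lemma 3.6.1 shows that the classes $X_c$ and $Y_c$ have small overlap. Proposition 3.6.2 shows that, for every model and every $c$, either $\lambda\sqrt f\in X_c$ or $\mu\sqrt g\in Y_c$.

**Part II.** We deduce that the sliding cutoff classifier has exponent at least $-\log\kappa$.

**Part III.** We exhibit a model and its mirror image for which no ordering does better on both.

### The Behavior of a Single Cutoff

**Lemma 3.6.1.** *If $\xi\in X_c$ and $\zeta\in Y_c$, then $\int\xi\zeta\le\kappa\lambda\mu$.*

*Proof.* By (3.2), $\lambda^2+\mu^2+2A\lambda\mu=1$, and so $\lambda\mu\le1/(2+2A)$. Also

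$$c(1-c)=\lambda\mu(\lambda+A\mu)(\mu+A\lambda)=\lambda\mu\big[A+(1-A^2)\lambda\mu\big].$$

The bracket lies between $A$ and $(1+A)/2$. Hence

$$\kappa\le\frac v{c(1-c)}\le1. \tag{3.3}$$

Let $a=\int_c^1\xi$ and $b=\int_0^c\zeta$. Applying Chebyshev's integral inequality separately on $[0,c]$ and $[c,1]$ gives

$$\int\xi\zeta\le\frac{(c-a)b}c+\frac{a(1-c-b)}{1-c}=a+b-\frac{ab}{c(1-c)}.$$

The last expression is non-decreasing in each of $a,b$ on $[0,c(1-c)]^2$. Since $a,b\le v\le c(1-c)$, (3.3) gives

$$\int\xi\zeta\le v\Big(2-\frac v{c(1-c)}\Big)\le A\lambda\mu(2-\kappa)=\kappa\lambda\mu. \qquad\square$$

**Proposition 3.6.2.** *Let $f,g$ be positive densities, not necessarily continuous, that satisfy (3.1). Suppose that $f$ is non-increasing and $\int\sqrt{fg}<A$. Let $O_f$ be the set of $c$ for which $\lambda\sqrt f$ satisfies both inequalities defining $X_c$ strictly. Define $O_g$ in the same way from $\mu\sqrt g$ and $Y_c$. Then*

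$$O_f\cup O_g=(0,1)\qquad\text{and}\qquad|O_f\cap O_g|>0.$$

*Proof.* Fix $c$ and write $\xi=\lambda\sqrt f$, $\zeta=\mu\sqrt g$ and $h=\xi+\zeta$. Put $\varepsilon=v-\int\xi\zeta$, which is positive. By (3.2),

$$\int\zeta h=1-c-\varepsilon,\qquad\int h^2=1-2\varepsilon,\qquad\int h\le\frac{1+\int h^2}2=1-\varepsilon. \tag{3.4}$$

With $p=df$ we have

$$h=\lambda\sqrt{p/d}+\mu\sqrt{(1-p)/(1-d)}.$$

This is a concave function of $p$, and $p$ is monotone. Therefore $B=\{x:h(x)\ge1\}$ is an interval, possibly empty. We distinguish three cases.

*Case 1: $\int\zeta\ge1-c$.* By (3.4), $\int\xi<c$.

We claim that $\zeta\le1$ everywhere. If not, then since $\zeta$ is non-decreasing, the interval $B$ contains the point 1. Let $\eta=\inf_B\zeta/h$, which is less than 1. The function $\zeta/h$ is non-decreasing, so $(\zeta-\eta h)(h-1)\ge0$ everywhere. Integrating and using (3.4),

$$\int\zeta\le\int\zeta h+\eta\Big(\int h-\int h^2\Big)\le1-c-\varepsilon+\eta\varepsilon<1-c.$$

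This contradiction proves the claim.

Now we use Steffensen's argument. Since $0\le\zeta\le1$, the product $(\xi-\xi(c))(\zeta-1_{(c,1]})$ is non-negative. Hence

$$\int\xi\zeta-\int_c^1\xi\ \ge\ \xi(c)\Big(\int\zeta-(1-c)\Big)\ \ge\ 0.$$

Thus $\int_c^1\xi<v$, and $c\in O_f$.

*Case 2: $\int\xi\ge c$.* Reflecting $[0,1]$ and exchanging the roles of $f$ and $g$ reduces this to Case 1, so $c\in O_g$.

*Case 3: $\int\xi<c$ and $\int\zeta<1-c$.* Let $a=\int_c^1\xi$ and $b=\int_0^c\zeta$. We must show that $\min\{a,b\}<v$. By monotonicity,

$$v>\int\xi\zeta\ge\xi(c)b+\zeta(c)a\ge h(c)\min\{a,b\},$$

which suffices if $h(c)\ge1$.

Otherwise $c\notin B$, so $h<1$ on all of $[c,1]$ or on all of $[0,c]$. By symmetry assume the former, and suppose that $a\ge v$. Then $\int\xi\zeta<a$, that is,

$$\int_0^c\xi\zeta<\int_c^1\xi(1-\zeta).$$

Let $r=\zeta(c)/\xi(c)$. We have $\zeta\le r\xi$ on $[0,c]$, and $r\xi\le\zeta<1$ on $[c,1]$. Hence

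$$\int_0^c\zeta^2\le r\int_0^c\xi\zeta<\int_c^1\zeta(1-\zeta).$$

It follows that

$$1-c-v=\int\zeta^2<\int_c^1\zeta\le\int_c^1(1-\xi)=1-c-a,$$

which contradicts $a\ge v$. This proves that $O_f\cup O_g=(0,1)$.

Both sets are open, by continuity in $c$. As $c\to0$ we have $\lambda\to0$, $\mu\to1$ and $v/c=A\mu/(\lambda+A\mu)\to1$. Moreover $\int\sqrt g<1$, because $g\equiv1$ would force $f\equiv1$. Since $\int_0^c\zeta\le c\int\zeta$, all sufficiently small $c$ lie in $O_g$. Symmetrically, all $c$ close to 1 lie in $O_f$.

Two non-empty open sets that cover $(0,1)$ must intersect, and their intersection is open. $\square$

### Asymptotic Error Analysis

We first note that every model with $I(m)>0$ satisfies

$$\int\sqrt{fg}<e^{-I(m)/2}. \tag{3.5}$$

Indeed, $\Lambda(t)=\log\int f^tg^{1-t}$ is convex and vanishes at 0 and 1. Its minimum $-I(m)$ is attained at some $t_0\in(0,1)$. Convexity gives

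$$\Lambda(1/2)\le\frac{-I(m)}{2\max\{t_0,1-t_0\}}<-\frac{I(m)}2 .$$

Let $m\in\mathcal M(C)$. By (3.5), $\int\sqrt{f_Kg_K}<A$ for all large $J$. Fix such a $J$, and let $O_f,O_g$ be the sets given by Proposition 3.6.2 for $f_K,g_K$.

Suppose that $c\in O_f$ and that $L_c^+\le L_c^-$ on a histogram $H$. Let $\zeta\in Y_c$ attain $L_c^-$ on $H$. Since $\lambda\sqrt{f_K}\in X_c$, on $H$ we have

$$\prod_j\sqrt{f_K(x_j)}\le L_c^+\le L_c^-=\prod_j\frac{\zeta(x_j)}\mu.$$

Multiplying by $\prod_j\sqrt{f_K(x_j)}$, integrating, and using Lemma 3.6.1,

$$\mathbb P_f(H)\le\Big(\frac1\mu\int\sqrt{f_K}\,\zeta\Big)^J\le\kappa^J .$$

In the same way, if $c\in O_g$ and $L_c^+>L_c^-$ on $H$, then $\mathbb P_g(H)\le\kappa^J$.

Consequently, a histogram with $\mathbb P_f(H)>\kappa^J$ has $S\ge|O_f|$. A histogram with $\mathbb P_g(H)>\kappa^J$ has

$$S\le1-|O_g|=|O_f|-|O_f\cap O_g|<|O_f|.$$

Both error probabilities of the upper set $\{S\ge|O_f|\}$ are therefore at most $(J+1)^K\kappa^J+o(1)$. By Lemma 3.4.1,

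$$\limsup_n\mathcal L_{n,J}\le2(J+1)^K\kappa^J .$$

Hence

$$\mathcal E(S,m)\ge-\log\kappa\qquad\text{for every }m\in\mathcal M(C). \tag{3.6}$$

### A Limit on Every Isolated Rule

**Lemma 3.6.3.** *For any isolated rule $s$ and any models $m=(d,f,g)$ and $m'=(d',f',g')$,*

$$\min\{\mathcal E(s,m),\mathcal E(s,m')\}\le\max\{I(f,g'),I(f',g)\}.$$

*Proof.* Let $\delta_J$ be the smaller of

$$\int\min\{f^{\otimes J},g'^{\otimes J}\}\qquad\text{and}\qquad\int\min\{f'^{\otimes J},g^{\otimes J}\}.$$

By Chernoff's theorem, $-J^{-1}\log\delta_J$ converges to the right side of the lemma.

Fix $n$ and $J$. Because ties are randomized, the error probabilities vary continuously along the chain of upper sets. So there is an upper set $E$ whose two error probabilities under $m$ have a common value $q$. Likewise there is an upper set $E'$ with common value $q'$ under $m'$.

These sets are nested. If $E\subseteq E'$, then $E$ is a test of $f$ against $g'$ whose error probabilities sum to at most $q+q'$. If $E'\subseteq E$, the same holds for $E'$ as a test of $f'$ against $g$. In either case $q+q'\ge\delta_J$.

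By Lemma 3.4.1,

$$\mathcal L_{n,J}(s,m)+\mathcal L_{n,J}(s,m')\ge2\min\{d,1-d,d',1-d'\}\,\delta_J-o(1).$$

Letting $n\to\infty$ and then $J\to\infty$ gives the result. $\square$

The *mirror* of $m$ is the model $m^\dagger=(1-d,\ g(1-\cdot),\ f(1-\cdot))$. It has the same Chernoff information as $m$, and it is monotone if $m$ is.

The function $t\mapsto\int f(x)^tf(1-x)^{1-t}dx$ is convex and symmetric about $1/2$, and the same is true for $g$. So Lemma 3.6.3 gives

$$\min\{\mathcal E(s,m),\mathcal E(s,m^\dagger)\}\le-\log\min\Big\{\int\sqrt{f(x)f(1-x)}\,dx,\ \int\sqrt{g(x)g(1-x)}\,dx\Big\}. \tag{3.7}$$

### Proof of the Main Result

By (3.6), it remains to bound $V(C)$ from above. Fix $a\in(0,A)$, put $c_0=(1-a)/2$ and $d_0=1/(2+2a)$, and define

$$(f_0,g_0)=\begin{cases}\big(2(1+a),\ 0\big)&\text{on }[0,c_0],\\[1mm] \Big(\dfrac{2a^2}{1+a},\ \dfrac2{1+a}\Big)&\text{on }(c_0,1].\end{cases} \tag{3.8}$$

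These are densities satisfying (3.1) with $d=d_0$. For $0<t<1$ we have $\int f_0^tg_0^{1-t}=a^{2t}$.

The interval $(c_0,1-c_0)$ has length $a$. Therefore

$$\int\sqrt{g_0(x)g_0(1-x)}\,dx=\frac{2a}{1+a},$$

and

$$\int\sqrt{f_0(x)f_0(1-x)}\,dx=(1-a)\cdot2a+a\cdot\frac{2a^2}{1+a}=\frac{2a}{1+a}.$$

Choose continuous non-increasing functions $p_k:[0,1]\to(0,1)$ that converge almost everywhere to $d_0f_0$, and let $m_k$ be the corresponding monotone models. Their densities converge boundedly almost everywhere to $f_0$ and $g_0$.

For $t$ close to 1 we have $a^{2t}<e^{-C}$. Hence $m_k$ and $m_k^\dagger$ lie in $\mathcal M(C)$ for large $k$. Since $1/4<d_0<1/2$, their DE proportions eventually lie in $[1/4,3/4]$.

Applying (3.7) and letting $k\to\infty$, every isolated rule satisfies

$$\inf_{m\in\mathcal M(C)}\mathcal E(s,m)\le\log\frac{1+a}{2a}.$$

Letting $a\uparrow A$ completes the proof. $\square$

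## 3.7 Sub-optimality of Alternative Methods

The median rule orders the genes by their $\lceil J/2\rceil$-th smallest rank, with small values first. For a monotone model, let $\tau$ solve $1-F(\tau)=G(\tau)$. We call the common value $q$ the *equal error rate*.

**Proposition 3.7.1.** *In a monotone model with $I(m)>0$, the median rule has exponent $-\frac12\log(4q(1-q))$, and*

$$q\le\frac1{1+e^{I(m)}}. \tag{3.9}$$

*The infimum of its exponent over $\mathcal M(C)$ is $\log\cosh(C/2)$.*

*Proof.* Let $\ell=f(\tau)/g(\tau)$. Then $f\ge\ell g$ on $[0,\tau]$ and $g\ge f/\ell$ on $[\tau,1]$. Integrating these inequalities gives $\min\{\ell,1/\ell\}\ge q/(1-q)$. They also give, for $0\le t\le1$,

$$\int f^tg^{1-t}\ge q(\ell^t+\ell^{t-1})\ge q\big(1+\min\{\ell,1/\ell\}\big)\ge\frac q{1-q}.$$

This proves (3.9).

Consider the upper set on which the median normalized rank is at most $\tau$. Each of its error probabilities has the form $\mathbb P(\mathrm{Bin}(J,q)\ge J/2+O(1))$. Lemma 3.4.1 and the binomial estimate in Appendix A.2 give the stated exponent. By (3.9), it is at least $\log\cosh(C/2)$ on $\mathcal M(C)$.

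For the densities (3.8), the equal error rate is $a^2/(1+a^2)$. The equal error rates of the models $m_k$ converge to this value, because their distribution functions converge uniformly. Letting $a\uparrow A$ shows that the bound is sharp. $\square$

Thus the median is nearly minimax for strong lists, since $V(C)-\log\cosh(C/2)\to0$ as $C\to\infty$. For weak lists it guarantees only about $C^2/8$, whereas $V(C)\sim C/4$.

Additive rules also fail to retain a constant fraction, even when they are tuned to $C$ and $d$.

**Proposition 3.7.2.** *Let $0<d<1$ and $0<C\le1/2560$, and put $N=\lfloor\frac12\log_2(1/(640C))\rfloor$. For every continuous $\gamma:[0,1]\to\mathbb R$ there is a model in $\mathcal M(C)$, with DE proportion $d$, in which the score $\sum_j\gamma(r_j/n)$ has exponent at most $80C/N$.*

*Proof.* A constant score has exponent zero, so assume that $\gamma$ is not constant. For $k\ge1$ let

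$$\theta_k(x)=2^k(1-4^kx)_+-2^{-k-1}.$$

These functions are continuous and non-increasing, with integral zero. Direct integration gives

$$\int\theta_k^2\ge\frac14,\qquad\int\theta_k\theta_l\le2^{-|k-l|-1}. \tag{3.10}$$

Hence the average $\bar\theta$ of $\theta_1,\dots,\theta_N$ satisfies $\int\bar\theta^2\le3/(2N)$.

Put $\varepsilon=\sqrt{40C}$, so that $\varepsilon|\theta_k|\le1/4$ for $k\le N$. Define

$$f_k=1+(1-d)\varepsilon\theta_k,\qquad g_k=1-d\varepsilon\theta_k,\qquad u_k=f_k-\varepsilon\bar\theta.$$

All three are positive densities, and $f_k,g_k$ take values in $[3/4,5/4]$. The model $(d,f_k,g_k)$ lies in $\mathcal M(C)$, because

$$I(f_k,g_k)\ge\frac12\int(\sqrt{f_k}-\sqrt{g_k})^2\ge\frac1{10}\int(f_k-g_k)^2\ge C.$$

The relative entropy of $u_k$ with respect to $f_k$ satisfies

$$D_k\le\int\frac{(u_k-f_k)^2}{f_k}\le\frac{2\varepsilon^2}N=\frac{80C}N.$$

Since $\sum_{k\le N}(u_k-g_k)=0$, there is a $k$ with $\int\gamma u_k\le\int\gamma g_k$. Put $t=J\int\gamma g_k$ and $Z=\sum_j\gamma(U_j)$. By the central limit theorem,

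$$\mathbb P_{g_k}(Z>t)\to\tfrac12,\qquad\mathbb P_{u_k}(Z<t)\ge\tfrac12-o(1).$$

Under $\mathbb P_{u_k}$, the log likelihood ratio of $u_k$ to $f_k$ is $JD_k+o(J)$ with probability tending to one. A change of measure therefore gives $\mathbb P_{f_k}(Z<t)\ge e^{-JD_k-o(J)}$.

For the upper set on which the score exceeds $t$, continuity of $\gamma$ gives

$$\liminf_n\alpha\ge\mathbb P_{f_k}(Z<t),\qquad\liminf_n\beta\ge\mathbb P_{g_k}(Z>t).$$

Lemma 3.4.1 now bounds the exponent by $D_k$. $\square$

## 3.8 Proof of Theorem 3.2.2

We combine the median with a ratio of Grenander likelihoods. Let

$$\Gamma(x)=\frac{\max_\phi\prod_j\phi(x_j)}{\max_\psi\prod_j\psi(x_j)}.$$

Here $\phi$ ranges over non-increasing densities and $\psi$ over non-decreasing densities, both constant on bins.

The rule $s^*$ places the genes in three tiers, according to the fraction of their normalized ranks that are at most $1/2$.

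- The top tier contains the genes for which this fraction is at least $4/5$. They are ordered by median rank, smallest first.
- The middle tier contains those for which it is strictly between $1/5$ and $4/5$. They are ordered by $\Gamma$, largest first.
- The bottom tier contains the rest. They are ordered by median rank, smallest first.

Fix a monotone model and write $I=I(m)$. We may assume that $I>0$.

*Case 1: $I\le7/2$.* Put $a=\int\sqrt{f_K}$ and $b=\int\sqrt{g_K}$. By the Cauchy–Schwarz inequality and (3.5), for large $J$,

$$ab\le\frac{(a+b)^2}4\le\frac{1+\int\sqrt{f_Kg_K}}2\le\frac{1+e^{-I/2}}2 .$$

Suppose that $\Gamma\le(b/a)^J$ on a histogram $H$, and let $\psi$ attain the denominator of $\Gamma$. Since $\sqrt{f_K}/a$ is a non-increasing density, on $H$ we have

$$\prod_j\sqrt{f_K(x_j)}\le b^J\prod_j\psi(x_j).$$

By Chebyshev's integral inequality,

$$\mathbb P_f(H)\le\Big(b\int\sqrt{f_K}\,\psi\Big)^J\le(ab)^J.$$

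Symmetrically, $\mathbb P_g(H)\le(ab)^J$ if $\Gamma>(b/a)^J$ on $H$.

Next, $F(1/2)\ge1/2\ge G(1/2)$. So the probability that a DE gene is in the bottom tier is at most $e^{-J\,\mathrm{kl}(4/5,1/2)}$, as is the probability that a non-DE gene is in the top tier. Here $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{kl}(4/5,1/2)>0.19$.

Apply Lemma 3.4.1 to the upper set consisting of the top tier and the part of the middle tier where $\Gamma>(b/a)^J$. We obtain

$$\mathcal E(s^*,m)\ge\min\Big\{\log\frac2{1+e^{-I/2}},\ 0.19\Big\}=\min\Big\{\frac I4-\log\cosh\frac I4,\ 0.19\Big\}.$$

For $I\le3/4$ the first entry is the smaller, which proves the second assertion of the theorem. For $I\le7/2$ both entries are at least $I/20$, since $\log\cosh y\le y^2/2$.

*Case 2: $I>7/2$.* Let $\tau$ and $q$ be as in Section 3.7. By (3.9), $q\le e^{-I}<1/5$. We choose an upper set $E$ as follows.

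- If $\tau\le1/2$, let $E$ be the part of the top tier with median at most $\tau$.
- If $\tau>1/2$, let $E$ consist of the top and middle tiers and the part of the bottom tier with median at most $\tau$.

In both cases, a gene with more than $4/5$ of its normalized ranks at most $\tau$ lies in $E$. A gene with more than $4/5$ of them above $\tau$ does not. Each error probability is therefore at most $\mathbb P(\mathrm{Bin}(J,q)\ge J/5)+o(1)$. By Lemma 3.4.1,

$$\mathcal E(s^*,m)\ge\mathrm{kl}(1/5,q)\ge\frac15\log\frac1q-0.51\ge\frac I5-0.51\ge\frac I{20}.\qquad\square$$

## 3.9 The Role of the Assumptions

Monotonicity cannot be replaced by the stochastic domination assumed in [9]. Also, allowing the score to depend on $d$ does not restore the Bayes exponent.

**Proposition 3.9.1.**

1. *For every $C>0$ and every isolated rule $s$, the infimum of $\mathcal E(s,m)$ over models with $d=1/2$, $I(m)\ge C$ and $F\ge G$ is zero.*
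2. *Fix $d\in(0,1)$, and define $V_d(C)$ as in Theorem 3.2.1, using only the monotone models with DE proportion $d$. Then*
$$\limsup_{C\to0}\frac{V_d(C)}C\le d^2+(1-d)^2<1.$$

*Proof.* For the first part, divide $[0,1]$ into $4k+2$ equal cells. Give them the signs $+$, followed by $k$ copies of $(+,-,-,+)$, followed by $-$. All partial sums of this sequence are non-negative, and the total is zero. Apart from its two ends, the sequence is a palindrome.

Let $\sigma(x)$ be the sign of the cell containing $x$. Let $w$ consist of the same symmetric continuous bump on every cell, vanishing at the cell boundaries, with $0\le w<1$. Put

$$f=1+\sigma w,\qquad g=1-\sigma w.$$

This model and its mirror both have $d=1/2$ and satisfy stochastic domination. Their Chernoff information is at least $-\log\int\sqrt{1-w^2}$, which exceeds $C$ for a suitable bump.

Outside the two end cells, $f(x)=f(1-x)$ and $g(x)=g(1-x)$. So both integrals in (3.7) are at least $4k/(4k+2)$. Letting $k\to\infty$ proves the first part.

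For the second part, let $\theta,\theta'$ be the functions $\theta_1,\theta_l$ of Proposition 3.7.2, rescaled to have unit $L^2$ norm. By (3.10), $r=\int\theta\theta'\le2^{2-l}$. For small $\varepsilon$ put

$$f=1+(1-d)\varepsilon\theta,\qquad g=1-d\varepsilon\theta,$$

and define $f',g'$ in the same way from $\theta'$.

For bounded $u,u'$ with integral zero, Taylor expansion gives

$$I(1+\varepsilon u,1+\varepsilon u')=\frac{\varepsilon^2}8\int(u-u')^2+O(\varepsilon^3).$$

Both models therefore have Chernoff information $\varepsilon^2/8+O(\varepsilon^3)$. On the other hand, $I(f,g')$ and $I(f',g)$ both equal

$$\frac{\varepsilon^2}8\big[d^2+(1-d)^2+2d(1-d)r\big]+O(\varepsilon^3).$$

Choose $\varepsilon^2=(8+o(1))C$ so that both models lie in $\mathcal M(C)$, and apply Lemma 3.6.3. Letting $C\to0$ and then $l\to\infty$ completes the proof. $\square$

# Chapter 4. Conclusion

For identically distributed monotone lists, the cost of scoring genes in isolation is a bounded factor, and we have found its worst-case value at every signal level. It approaches four for weak lists and two for strong ones. Additive rules and the median can lose an unbounded factor. Under stochastic domination alone, every isolated rule can lose an unbounded factor, while PR-Ranker remains optimal.

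Two quantities remain undetermined. The first is the largest fraction of the Bayes exponent that one rule can attain at all signal levels simultaneously. Our results place it between $1/20$ and $1/4$. The second is $V_d(C)$ for a fixed proportion $d$. It is at least $V(C)$, and it may be considerably larger for the small proportions typical of gene expression studies.

All our results concern exponents. We make no claim about the performance of the proposed classifiers with a small number of lists.

# Appendix A

## A.1 Proof of Lemma 3.4.1

Let $M$ be the number of DE genes that are not selected. It equals the number of non-DE genes that are selected, so $\mathcal L_{n,J}=2\,\mathbb EM/n$.

Let $N_1$ count the DE genes outside $E_n$, and let $N_0$ count the non-DE genes inside it. The set of selected genes and the set of genes in $E_n$ are nested. Hence $M$ lies between $N_1$ and $N_0$, as in the proof of (3.15) in [9]. It therefore suffices to show that

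$$\frac{N_1}n-d\alpha(E_n)\to0,\qquad\frac{N_0}n-(1-d)\beta(E_n)\to0\qquad\text{in }L^2. \tag{A.1}$$

Consider one list, with statistics $U_1,\dots,U_n$ and ranks $R_1,\dots,R_n$. We claim that, for two distinct genes $i,i'$, the total variation distance between the laws of

$$(R_i,R_{i'})\qquad\text{and}\qquad(\lceil nU_i\rceil,\lceil nU_{i'}\rceil)$$

tends to zero. The lists are independent and genes with the same label are exchangeable. So (A.1) follows from the claim by computing first and second moments.

To prove the claim, fix an integer $k$ and group the ranks $r$ into blocks according to the value of $\lceil kr/n\rceil$. Let $\omega$ be the largest oscillation of $\log f$, $\log g$ or $\log(f/g)$ on an interval of length $2/k$.

By (3.1) and the Glivenko–Cantelli theorem, $\max_i|R_i/n-U_i|\to0$ in probability. The two laws therefore give asymptotically equal mass to each product of two blocks. The products of a block with itself have total limiting mass $O(1/k)$.

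Given the order statistics $U_{(1)}<\dots<U_{(n)}$, an assignment of genes to ranks has probability proportional to the product of $(f/g)(U_{(r)})$ over the ranks $r$ held by DE genes. The event

$$\max_r|U_{(r)}-r/n|\le\frac1{2k}$$

has probability tending to one. On this event, exchanging the occupants of two ranks in the same block changes the probability of an assignment by a factor of at most $e^\omega$.

Thus, restricted to this event, the mass function of $(R_i,R_{i'})$ is constant up to a factor $e^{2\omega}$ on each product of two distinct blocks. For $n\ge k$, the same is true of the mass function of $(\lceil nU_i\rceil,\lceil nU_{i'}\rceil)$.

The upper limit of the total variation distance is therefore $O(e^{2\omega}-1+1/k)$. This tends to zero as $k\to\infty$, because $f$ and $g$ are continuous and positive. $\square$

## A.2 Classical Inequalities and Large Deviations

**Chebyshev's integral inequality.** If $\xi$ is non-increasing and $\zeta$ is non-decreasing on an interval $B$, and both are non-negative and integrable, then

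$$\int_B\xi\zeta\le\frac1{|B|}\int_B\xi\int_B\zeta.$$

**Chernoff's theorem [4].** Let $u,u'$ be positive continuous densities on $[0,1]$. The least possible sum of the two error probabilities of a test based on $J$ independent observations is $\int\min\{u^{\otimes J},u'^{\otimes J}\}$. This quantity equals $\exp(-JI(u,u')+o(J))$.

**Binomial tails [4].** Let

$$\mathrm{kl}(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}.$$

For $0<q<a<1$,

$$\mathbb P(\mathrm{Bin}(J,q)\ge aJ)\le e^{-J\,\mathrm{kl}(a,q)},\qquad\mathbb P(\mathrm{Bin}(J,q)\ge aJ+O(1))=e^{-J\,\mathrm{kl}(a,q)+o(J)}.$$
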